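\documentclass[a4paper]{elsarticle}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pb}{P}
\newcommand{\Q}{\mathcal{U}}
\newcommand{\Qobl}{\Q^{\mathrm{obl}}}
\newcommand{\Qopt}{\Q^{\mathrm{opt}}}
\newcommand{\Qdp}{\Q^{\mathrm{dp}}}
\newcommand{\Qfobl}{\Q^{\gamma\textnormal{-obl}}}
\newcommand{\Qfopt}{\Q^{\gamma\textnormal{-opt}}}
\newcommand{\wh}{\widehat W}
\newcommand{\wt}{\widetilde W}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\amin}{\alpha^{\mathrm{min}}}
\newcommand{\amax}{\alpha^{\mathrm{max}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{An Exchange Proof for Fair Selection with Differential Variance}
\author{Claude}
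\date{Autonomous unpublished manuscript}

\begin{abstract}
A decision maker selects the candidates with the highest noisy estimates of quality, and the noise depends on the candidate's group. Emelianov, Gast, Gummadi and Loiseau proved that, under a condition on the variances, a quota known as the $\gamma$-rule improves this selection for small and large budgets and can harm it in between. Their proof locates the optimal selection, differentiates the utility and uses its concavity. We prove their full theorem without these steps, by comparing the candidates that the quota removes with those that it adds. All of them score between the two cutoffs of demographic parity, and this gives a two-sided bound on the gain from each exchange. The lower bound yields the improvement. The upper bound yields the harm, on an explicit interval of budgets. The same estimate gives their bound on the cost of the quota to a Bayesian decision maker, with one necessary correction.
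\end{abstract}

\maketitle

\section{Introduction}

\paragraph{\textbf{Differential variance and the effect of quotas}}

In hiring or admissions, quality is often measured more precisely in one group than in another. Emelianov, Gast, Gummadi and Loiseau \cite{eggl22} call this \emph{differential variance}. They study the \emph{group-oblivious} algorithm, which ranks candidates by their raw estimates, and the \emph{Bayesian-optimal} algorithm, which ranks them by their posterior means. On each they impose the \emph{$\gamma$-rule}: neither group may be selected at less than $\gamma$ times the rate of the other. The case $\gamma=1$ is \emph{demographic parity}.

Their main theorem \cite[Theorem~3]{eggl22} identifies two critical budgets. Outside the interval between them, demographic parity strictly increases the utility of the group-oblivious algorithm, and every $\gamma$-rule weakly increases it. If the two budgets differ, the effect is reversed on part of that interval.

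\paragraph{\textbf{The existing proof}}

The proof in \cite{eggl22} rests on three preliminary results. Their Theorems~1 and~2 determine which group each algorithm favors. Their Lemma~2 writes the utility in terms of double integrals, differentiates it along the budget constraint, and shows that it is strictly concave in the selection rate of one group. The improvement follows because parity lies between the group-oblivious rate and the maximizer. The reversed effect is obtained by a further appeal to smoothness, which does not specify the budgets concerned.

\paragraph{\textbf{Our argument and overview of the results}}

Let $q_A$ and $q_B$ be the cutoffs that demographic parity applies to groups $A$ and $B$, say with $q_B<q_A$. Tightening the quota replaces $A$-candidates by $B$-candidates, and their respective scores $a$ and $b$ always satisfy
\[
  q_B\le b<a<q_A.
\]
Within a group, expected quality increases with the score, with slope at most one. So each exchange gains more than an exchange of two candidates placed exactly at the cutoffs, and the excess is less than $q_A-q_B$.

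This is our only lemma, and the three parts of the theorem follow from it by comparing two affine functions. The proof uses no derivative, no concavity and no property of the Bayesian-optimal selection. It also gives an explicit interval on which the quota is harmful. Theorems~1, 2 and~4 of \cite{eggl22} (the last with a correction) come out of the same lemma.

\paragraph{\textbf{Organization of the paper}}

Section~\ref{sec:model} recalls the model. The proof of the main theorem occupies Sections~\ref{ssec:exchange} and~\ref{ssec:main}. Sections~\ref{ssec:bayes} and~\ref{sec:cases} draw further consequences, and Section~\ref{sec:conclusion} concludes.

\paragraph{\textbf{Related work}}

Group-dependent precision goes back to Phelps \cite{phelps72}. The theorem was first proved in \cite{eggl20} for unbiased estimates and a common quality distribution, and we know of no proof of the general statement other than the one in \cite{eggl22}. Garg, Li and Monachou \cite{garg} study a related model of Bayesian admissions. Bachmat and Livni Navon \cite{bachmat} bound the cost of other fairness criteria when predictions are unequally informative.

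Exchange arguments are classical; the Neyman--Pearson lemma is proved by one. Corbett-Davies et al.\ \cite{corbett17} use one to show that group-specific thresholds are optimal under fairness constraints. Kleinberg and Raghavan \cite{kleinberg18} analyze the Rooney rule by comparing the candidate it adds with the candidate it removes. Lu and Smits \cite{lu26} use a crossing argument to compare noise levels at a fixed selection rate. Comparing the marginal candidates of two groups is the idea of Becker's outcome test \cite{becker93}, and Arbuzov \cite{arbuzov} notes how noise shrinks their difference in quality at a common bar.

The closest antecedent is in \cite{eggl22} itself. The derivative computed there is the infinitesimal form of our exchange, and our lower bound corresponds to the tangent inequality at parity used for their Theorem~4. Our contribution is to get this bound directly from the order of the scores, to pair it with an upper bound, and to deduce the whole theorem from the pair.

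\section{Model and selection algorithms}
\label{sec:model}

\subsection{Qualities and estimates}

The model is that of \cite{eggl22}. The groups $A$ and $B$ make up positive fractions $p_A$ and $p_B=1-p_A$ of the population, and a fraction $\alpha\in(0,1)$, the \emph{budget}, is to be selected. A candidate of group $G$ has a quality $W\sim\mathcal N(\mu_G,\eta_G^2)$, with $\eta_G>0$, and an estimate
\[
  \wh=W-\beta_G+\sigma_G\varepsilon,
\]
where $\varepsilon$ is standard normal and independent of $W$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Delta y=y_A-y_B$ for any parameter $y$.

Put $\hs_G=(\eta_G^2+\sigma_G^2)^{1/2}$ and $\ts_G=\eta_G^2/\hs_G$, so that $0<\ts_G\le\hs_G$. Let $Z\sim\mathcal N(0,1)$ be the estimate standardized within its group. By the regression formula for jointly normal variables,
\begin{equation}
  \label{eq:Z}
  \wh=\mu_G-\beta_G+\hs_G Z,
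  \qquad
  \wt:=\E[W\mid \wh,G]=\mu_G+\ts_G Z.
\end{equation}

\subsection{The baselines and the $\gamma$-rule}
\label{ssec:algorithms}

A baseline algorithm selects the candidates with the highest \emph{score} $S$. The group-oblivious algorithm uses $S=\wh$ and the Bayesian-optimal algorithm uses $S=\wt$. In both cases $S$ has a positive density on $\mathbb R$ in each group, and the function $v_G(s)=\E[W\mid S=s,G]$ satisfies
\begin{equation}
  \label{eq:slope}
  0<v_G(s')-v_G(s)\le s'-s\qquad\text{for } s<s'.
\end{equation}
Indeed, $v_G$ is affine with slope $\ts_G/\hs_G$ in the first case and is the identity in the second.

Let $x_G$ be the selection rate of group $G$. For $\gamma\in[0,1]$, the $\gamma$-rule requires $x_A\ge\gamma x_B$ and $x_B\ge\gamma x_A$. Since $p_Ax_A+p_Bx_B=\alpha$, this means
\[
  \ell_\gamma:=\frac{\gamma\alpha}{\gamma p_A+p_B}\;\le\;x_A\;\le\;\frac{\alpha}{p_A+\gamma p_B}=:u_\gamma .
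\]
Note that $\ell_\gamma\le\alpha\le u_\gamma$. The $\gamma$-fair version of a baseline gives each group its required number of places and fills the other places by score.

The results of \cite{eggl22} are stated in the limit of a large population, where the algorithms take the following form (we verify this in \ref{app:limit}). The baseline selects all scores above a common threshold $\theta$, determined by $\Pb(S\ge\theta)=\alpha$. Call its rates $x_A^0$ and $x_B^0$. For the $\gamma$-fair version,
\begin{equation}
  \label{eq:clip}
  x_A^\gamma\text{ is the point of }[\ell_\gamma,u_\gamma]\text{ nearest to }x_A^0,
\end{equation}
and the budget determines $x_B^\gamma$. It selects the $G$-candidates with $S\ge\theta_G^\gamma$, where $\Pb(S\ge\theta_G^\gamma\mid G)=x_G^\gamma$. Its \emph{utility} is the mean quality of a selected candidate:
\begin{equation}
  \label{eq:utility}
  \Q^\gamma=\frac1\alpha\,\E\big[v_G(S)\,\ind\{S\ge\theta_G^\gamma\}\big].
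\end{equation}
We write $\Qobl,\Qfobl$ for $\Q^0,\Q^\gamma$ when $S=\wh$, and $\Qopt,\Qfopt$ when $S=\wt$. At $\gamma=1$, both scores select the candidates with $Z\ge-\Phi^{-1}(\alpha)$. This is demographic parity, and its utility is denoted by $\Qdp$.

\section{Analysis of the general model}

\subsection{The $\gamma$-rule exchanges candidates between the parity cutoffs}
\label{ssec:exchange}

Let $q_G=\theta_G^1$ be the cutoff that selects a fraction $\alpha$ of group $G$. Two candidates placed at these cutoffs differ in score and in expected quality by
\[
  d=q_A-q_B\qquad\text{and}\qquad \tilde d=v_A(q_A)-v_B(q_B).
\]
The next lemma shows that tightening the quota helps if $\tilde d/d\le0$ and hurts if $\tilde d/d\ge1$.

\begin{lemma}
\label{lem:exchange}
The difference $x_A^0-x_B^0$ has the sign of $d$. If $d=0$, the selection does not depend on $\gamma$. If $d\ne0$ and $0\le\gamma\le\gamma'\le1$, then
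\begin{equation}
  \label{eq:exchange}
  \Q^{\gamma'}-\Q^{\gamma}=\frac{\delta\,|d|}{\alpha}\Big(\lambda-\frac{\tilde d}{d}\Big)
  \qquad\text{for some }\lambda\in(0,1),
\end{equation}
where $\delta=p_A|x_A^\gamma-x_A^{\gamma'}|=p_B|x_B^\gamma-x_B^{\gamma'}|$ is positive whenever $\gamma<\gamma'=1$.
\end{lemma}

\begin{proof}
If $d=0$, then $\theta=q_A=q_B$, so both rates equal $\alpha$ and every $\gamma$-rule is already met. Otherwise we may assume $d>0$, as the statement is symmetric in the groups.

A common threshold at $q_B$ would select too many candidates, and one at $q_A$ too few. Hence $q_B<\theta<q_A$ and $x_A^0>\alpha>x_B^0$. By \eqref{eq:clip}, $x_A^\gamma=\min(x_A^0,u_\gamma)$, which is nonincreasing in $\gamma$ and equals $\alpha$ only at $\gamma=1$. Thus, as $\gamma$ grows, $\theta_A^\gamma$ rises from $\theta$ to $q_A$ and $\theta_B^\gamma$ falls from $\theta$ to $q_B$.

Passing from $\gamma$ to $\gamma'$ therefore replaces a mass $\delta$ of $A$-candidates by the same mass of $B$-candidates, and any removed score $a$ and added score $b$ satisfy $q_B\le b<\theta\le a<q_A$. The gain from such an exchange is
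\[
  v_B(b)-v_A(a)=\big[v_A(q_A)-v_A(a)\big]+\big[v_B(b)-v_B(q_B)\big]-\tilde d .
\]
By \eqref{eq:slope}, the sum of the two brackets is positive and at most $(q_A-a)+(b-q_B)<d$. Its average over the exchanged candidates is thus $\lambda d$ for some $\lambda\in(0,1)$ (any $\lambda$ will do if $\delta=0$). By \eqref{eq:utility}, the utility changes by $\delta(\lambda d-\tilde d)/\alpha$.
\end{proof}

\subsection{When the $\gamma$-rule helps or harms the group-oblivious algorithm}
\label{ssec:main}

We can now prove Theorem~3 of \cite{eggl22}. The last sentence of (iii) is an addition to their statement.

\begin{theorem}
\label{thm:main}
Suppose that $\hs_A>\hs_B$ and $\ts_A<\ts_B$. Put
\[
  \hat t=\frac{\Delta\mu-\Delta\beta}{\Delta\hs},\qquad
  \tilde t=\frac{\Delta\mu}{\Delta\ts},\qquad
  t^*=\frac{-\Delta\beta}{\Delta\hs-\Delta\ts},
\]
and let $\amin$ and $\amax$ be the smaller and the larger of $\Phi(\hat t)$ and $\Phi(\tilde t)$.
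\begin{enumerate}[(i)]
\item If $\alpha\in(0,\amin)\cup(\amax,1)$, then $\Qdp>\Qfobl\ge\Qobl$ for all $\gamma<1$.
\item If $\alpha=\amin=\amax$, then $\Qdp=\Qfobl=\Qobl$ for all $\gamma$.
\item If $\amin\ne\amax$, then $(\amin,\amax)$ contains a closed interval of positive length on which $\Qdp<\Qfobl\le\Qobl$ for all $\gamma<1$. In fact, these inequalities hold for every $\alpha$ between $\Phi(t^*)$, included, and $\Phi(\hat t)$, excluded.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $S=\wh$ and $t=\Phi^{-1}(\alpha)$. Both parity cutoffs correspond to $Z=-t$, so \eqref{eq:Z} gives
\begin{equation}
  \label{eq:gaps}
  d=\Delta\mu-\Delta\beta-t\,\Delta\hs=(\hat t-t)\,|\Delta\hs|,
  \qquad
  \tilde d=\Delta\mu-t\,\Delta\ts=(t-\tilde t)\,|\Delta\ts|.
\end{equation}
Apply Lemma~\ref{lem:exchange} to the pairs $(0,\gamma)$ and $(\gamma,1)$. It gives the inequalities of (i) when $\tilde d/d\le0$, the equalities of (ii) when $d=0$, and the inequalities of (iii) when $\tilde d/d\ge1$.

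In case (i), $t$ is below both $\hat t$ and $\tilde t$ or above both, so $\tilde d/d<0$. In case (ii), $t=\hat t$, so $d=0$. In case (iii), $\tilde d/d$ increases from $0$ to $+\infty$ as $t$ moves from $\tilde t$ to $\hat t$, and it equals $1$ at $t=t^*$. So $t^*$ lies strictly between $\tilde t$ and $\hat t$, and $\tilde d/d\ge1$ from $t^*$, included, to $\hat t$, excluded.
\end{proof}

The first assertion of Lemma~\ref{lem:exchange} also gives Theorems~1 and~2 of \cite{eggl22}. If $\hs_A>\hs_B$, the group-oblivious algorithm favors $A$ exactly when $\alpha<\Phi(\hat t)$, by \eqref{eq:gaps}. For the score $\wt$ we have $d=\tilde d=\Delta\mu-t\,\Delta\ts$. So if $\ts_A<\ts_B$, the Bayesian-optimal algorithm favors $B$ exactly when $\alpha<\Phi(\tilde t)$.

\subsection{The cost of the $\gamma$-rule to the Bayesian-optimal algorithm}
\label{ssec:bayes}

The case $\tilde d/d=1$ of the lemma gives Theorem~4 of \cite{eggl22}. We write $y^+=\max(y,0)$.

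\begin{theorem}
\label{thm:bayes}
Suppose that $\ts_A<\ts_B$ and $\mu_A,\mu_B\ge0$. Put $t=\Phi^{-1}(\alpha)$ and
\[
  g=\frac{p_A}{\alpha}\cdot\frac{\Delta\mu-t\,\Delta\ts}{\sum_G p_G\big(\mu_G+\ts_G\,\phi(t)/\alpha\big)} .
\]
Then
\[
  1\le\frac{\Qopt}{\Qfopt}\le
  \begin{cases}
    1-\ell_\gamma\,g & \text{if }\alpha\le\Phi(\Delta\mu/\Delta\ts),\\
    1+(1-u_\gamma)^+\,g & \text{if }\alpha>\Phi(\Delta\mu/\Delta\ts).
  \end{cases}
\]
\end{theorem}

\begin{proof}
Since $\E[Z\,\ind\{Z\ge-t\}]=\phi(t)$, the sum in the definition of $g$ is $\Qdp$, and it is positive. Take $S=\wt$, so that $d=\tilde d=\Delta\mu-t\,\Delta\ts$. If $d=0$, then $g=0$ and the ratio is $1$. Otherwise the last factor of \eqref{eq:exchange} lies in $(-1,0)$. Hence $\Qopt\ge\Qfopt\ge\Qdp$ and
\[
  \frac{\Qopt-\Qfopt}{\Qfopt}\le\frac{p_A\,|x_A^0-x_A^\gamma|\,|d|}{\alpha\,\Qdp}=|x_A^0-x_A^\gamma|\,|g| .
\]
If $\alpha<\Phi(\Delta\mu/\Delta\ts)$, then $d$ and $g$ are negative and $|x_A^0-x_A^\gamma|=(\ell_\gamma-x_A^0)^+\le\ell_\gamma$. If $\alpha>\Phi(\Delta\mu/\Delta\ts)$, they are positive and $|x_A^0-x_A^\gamma|=(x_A^0-u_\gamma)^+\le(1-u_\gamma)^+$.
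\end{proof}

The arXiv version of \cite{eggl22} has $1-u_\gamma$ in place of $(1-u_\gamma)^+$. The two bounds differ only in the second case with $u_\gamma>1$. There the bound without the positive part is smaller than $1$, so it cannot hold. This happens, for example, when $\mu_A=\mu_B$, $p_A=1/2$, $\gamma=4/5$ and $\alpha=0.95$.

\section{A special case and an extension}
\label{sec:cases}

\subsection{Unbiased estimates}

When the estimates are unbiased, or equally biased, we have $t^*=0$. Moreover $\hat t=\tilde t=0$ if $\Delta\mu=0$, and $\hat t$ and $\tilde t$ have opposite signs otherwise. Theorem~\ref{thm:main} then reads as follows. Part (i) contains the one-stage theorem of \cite{eggl20}.

\begin{corollary}[Corollary of Theorem~\ref{thm:main}]
Suppose that $\hs_A>\hs_B$, $\ts_A<\ts_B$ and $\beta_A=\beta_B$, and let $\gamma<1$.
\begin{enumerate}[(i)]
\item If $\mu_A=\mu_B$, then $\Qdp>\Qfobl\ge\Qobl$ for every $\alpha\ne1/2$.
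\item If $\mu_A\ne\mu_B$, then $\Qdp<\Qfobl\le\Qobl$ for every $\alpha$ between $1/2$, included, and $\Phi(\Delta\mu/\Delta\hs)$, excluded.
\end{enumerate}
\end{corollary}

\subsection{Non-normal quality}

The proof of Lemma~\ref{lem:exchange} uses only \eqref{eq:slope} and the positivity of the score densities. It therefore applies to other quality distributions, including the uniform and Beta$(2,5)$ laws studied numerically in \cite{eggl22}.

\begin{corollary}[Corollary of Lemma~\ref{lem:exchange}]
Suppose that, in each group, $W$ has a log-concave density $f_G$ and $\sigma_G>0$. Define $d$ and $\tilde d$ from the score $\wh$, and let $d\ne0$ and $\gamma<1$. If $\tilde d/d\le0$, then $\Qdp>\Qfobl\ge\Qobl$. If $\tilde d/d\ge1$, then $\Qdp<\Qfobl\le\Qobl$.
\end{corollary}

\begin{proof}
The normal noise gives $\wh$ a positive density. Given $\wh=s$, the density of $W$ is proportional to $f_G(w)\exp\big(sw/\sigma_G^2-(w-\beta_G)^2/(2\sigma_G^2)\big)$, so $v_G'(s)=\operatorname{Var}(W\mid\wh=s,G)/\sigma_G^2>0$. By a theorem of Efron \cite{efron65} (see also \cite[Theorem~6.1]{saumard14}), $\E[Y\mid X+Y=s]$ is nondecreasing in $s$ whenever $X$ and $Y$ are independent and have log-concave densities. With $X=W$ and $Y=\sigma_G\varepsilon-\beta_G$, this says that $s-v_G(s)$ is nondecreasing. Thus \eqref{eq:slope} holds, and Lemma~\ref{lem:exchange} applies to the pairs $(0,\gamma)$ and $(\gamma,1)$.
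\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The theorem of Emelianov, Gast, Gummadi and Loiseau comes down to a comparison of the two candidates at the parity cutoffs. If the one with the higher score is no better in expectation, the quota helps. If that candidate is better by at least the difference in scores, the quota hurts. Normality serves only to check \eqref{eq:slope} and to translate these two conditions into ranges of budgets. The lemma does not decide the remaining case $0<\tilde d/d<1$, and we do not claim that the interval in Theorem~\ref{thm:main}(iii) is maximal.

\appendix

\section{The large-population limit}
\label{app:limit}

The theorems above, like those of \cite{eggl22}, concern the limit model. For completeness we check that Section~\ref{ssec:algorithms} describes the limit of the finite algorithms. The argument is the routine one sketched in \cite[Lemma~1]{eggl22}.

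Take $n$ independent candidates, of whom $n_A=\lfloor p_An\rfloor$ are in group $A$, and select $m=\lfloor\alpha n\rfloor$. Limits of random quantities are almost sure. By the law of large numbers and the positivity of the densities, for each $h>0$ there are eventually more than $m$ scores above $\theta-h$ and fewer than $m$ above $\theta+h$. So the $m$-th largest score tends to $\theta$, and the number $k$ of $A$-candidates chosen by the baseline satisfies $k/n_A\to x_A^0$.

The $\gamma$-fair version reserves $k_G$ places for the best $G$-candidates, where $k_A+k_B\le m$, $k_A/n_A\to\ell_\gamma$ and $(m-k_B)/n_A\to u_\gamma$. If $k_A\le k\le m-k_B$, the baseline already selects all the reserved candidates, and nothing changes. If $k<k_A$, every unreserved $A$-candidate ranks below the $m-k$ candidates that the baseline takes from $B$. All open places then go to $B$, and exactly $k_A$ candidates are taken from $A$. Symmetrically, if $k>m-k_B$, exactly $m-k_B$ are taken from $A$. In every case the number taken from $A$ is the point of $[k_A,m-k_B]$ nearest to $k$. Dividing by $n_A$ gives \eqref{eq:clip} in the limit.

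Each limiting rate $x_G^\gamma$ lies between $x_G^0$ and $\alpha$, hence in $(0,1)$. The counting argument used for $\theta$ shows that the lowest selected score in group $G$ tends to $\theta_G^\gamma$. So, for each $h>0$, the selection eventually differs from $\{S\ge\theta_G^\gamma\}$ only on candidates with $|S-\theta_G^\gamma|\le h$. The sum of $|W|$ over these candidates, divided by $n$, tends to $\E[\,|W|\,\ind\{|S-\theta_G^\gamma|\le h\}]$, which vanishes as $h\to0$. By the law of large numbers, the mean selected quality therefore tends to \eqref{eq:utility}. Its absolute value is bounded by the uniformly integrable sequence $m^{-1}\sum_{i\le n}|W_i|$, so its expectation has the same limit.

\end{document}
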